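# Reorthogonalized LSQR is forward stable up to a sharp backward error threshold for model discrete ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much rounding error LSQR with full reorthogonalization can tolerate in the standard model of discrete ill-posed problems. The singular values are simple and decay geometrically or like $j^{-\alpha}$, and the exact data coefficients have size $\sigma_j^{1+\beta}$. For power decay we require $\alpha>1/2$ and $\alpha\beta>1/2$. The noise is small, white and Gaussian, the spectrum extends well below the level where noise dominates, and the projected problems are solved exactly. We find an explicit threshold $\mathbf u_*$ for the backward error $\bar{\mathbf u}$ of the bidiagonalization. If $\bar{\mathbf u}/\mathbf u_*$ is below a small constant, then with high probability every computed iterate up to semi-convergence differs from the exact iterate of the same index by $O(\bar{\mathbf u}/\mathbf u_*)$ times the best exact error. The best error therefore grows by at most a factor $1+O(\bar{\mathbf u}/\mathbf u_*)$. If $\bar{\mathbf u}/\mathbf u_*$ is large, some perturbation of that size spoils all the iterates. Within this model, the result weakens the precision requirement of a theorem of Li and strengthens its conclusion.

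## 1 Introduction

Short floating point formats save time and memory, so it is useful to know how few digits an algorithm needs. The question is especially natural for inverse problems, whose data carry errors far above double precision roundoff. After discretization, a linear inverse problem reads

$$Ax\approx b,\qquad b=Ax_{ex}+e,\qquad A\in\mathbb R^{m\times n},\quad m\ge n, \tag{1.1}$$

where the singular values of $A$ decay to zero and $e$ is white noise. Large problems of this kind are commonly regularized by stopping LSQR [16] early. The error of its iterates $x_k$ is smallest at a semi-convergence point $k_0$, after which noise takes over.

Li [12, Theorem 3.2] studied LSQR with full reorthogonalization under the discrete Picard condition with exponent $\beta$. The conclusion is that the best computed iterate is as accurate as the best exact one if the roundoff unit satisfies

$$\mathbf u\ll\varrho\,(m^{-1/2}\varepsilon)^{\frac{2+\beta}{1+\beta}}. \tag{1.2}$$

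Here $\varepsilon$ is the noise level and $\varrho$ is a relative gap between singular values. The argument compares the resolution limits of two neighbouring problems, and it uses an optimality property of LSQR that is noted there to be unproved. It gives no bound on the distance between the computed iterates and the exact iterates for (1.1).

Several other lines of work are related. Nemirovskii [14] proved worst-case error bounds for conjugate gradients with a perturbed operator and norm-bounded noise. Hucker and Reiß [11] proved minimax rates under white noise in exact arithmetic. Such bounds do not compare a perturbed iterate with its unperturbed counterpart. Condition numbers of Krylov subspaces were studied in [2, 17], and Chen and Trogdon [4] proved forward stability of the Lanczos process for regular spectral distributions. The experiments in [3, §2.8] suggest that computed conjugate gradient iterates follow the exact ones with a delay. Further uses of low precision in regularization and in LSQR appear in [5, 7]. We know of no sharp precision threshold for (1.1).

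We obtain one for the model of [12] with simple singular values. Let $\sigma_*$ be the singular value level at which noise starts to dominate. Let $\kappa=1$ for geometric decay, and let $\kappa$ be the corresponding index for power decay. The threshold is

$$\mathbf u_*=\sqrt{\kappa/m}\;\min\{\varepsilon,\sigma_*\}. \tag{1.3}$$

It exceeds the bound in (1.2) by a factor of order $\kappa^{3/2}/\max\{\varepsilon,\sigma_*\}$. Under the assumptions of Section 2, a backward error $\bar{\mathbf u}\le c\,\mathbf u_*$ yields, with high probability, computed iterates $\hat x_k$ satisfying

$$\max_{k\le k_0}\|\hat x_k-x_k\|\le C\,\frac{\bar{\mathbf u}}{\mathbf u_*}\,\|x_{k_0}-x_{ex}\|.$$

We also prove that the order of (1.3) is the best that normwise backward error bounds can give.

Section 2 sets out the model. Section 3 bounds the forward error of each iterate. Section 4 derives the threshold and proves that it is sharp, and Section 5 concludes.

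## 2 Preliminaries

### 2.1 The ill-posed model and LSQR

Let $(\sigma_j,u_j,v_j)$ be the singular triplets of $A$. Complete the $u_j$ to an orthonormal basis of $\mathbb R^m$, set $\sigma_j=0$ for $j>n$, and write $b_j=u_j^Tb$ and $e_j=u_j^Te$. After scaling $A$ and $b$, the model of [10, 12] is

$$|v_j^Tx_{ex}|=\sigma_j^{\beta}\quad(j\le n),\qquad \beta>0,\qquad e\sim N(0,\delta^2I_m), \tag{2.1}$$

together with one of two decay laws for $j\le n$:

- **(G)** $\sigma_j=\rho^{1-j}$ with $\rho>1$ (severely ill-posed);
- **(P)** $\sigma_j=j^{-\alpha}$ with $\alpha>1/2$ and $\alpha\beta>1/2$ (mildly or moderately ill-posed).

The condition $\alpha\beta>1/2$ says that $\|x_{ex}\|$ is bounded independently of $n$. A moderate $\|x_{ex}\|$ is also assumed in [12].

Put $\theta=0$ in case (G) and $\theta=1/\alpha$ in case (P), and define

$$\varepsilon=\sqrt m\,\delta,\qquad \sigma_*=\delta^{1/(1+\beta)},\qquad \kappa=\sigma_*^{-\theta},\qquad \gamma=\beta-\theta/2>0 .$$

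Then $\varepsilon$ has the order of the relative noise level, and

$$\kappa\delta^2=\sigma_*^{2+2\gamma},\qquad \mathbf u_*=\sigma_*^{1+\gamma}\min\{1,\sigma_*/\varepsilon\}. \tag{2.2}$$

**Conventions.** Fix a failure probability $p_0\in(0,1)$. The positive constants $c,C$ may change from line to line. They depend only on $\rho$ or $\alpha$, on $\beta$ and $p_0$, and on any parameter declared fixed. They never depend on $m,n,\delta$ or $k$. The symbol $\asymp$ denotes two-sided bounds with such constants. We assume throughout that

$$\sigma_*\le c,\qquad \sigma_n\le c\,\sigma_*, \tag{2.3}$$

for a sufficiently small $c$. Thus the noise is small and regularization is needed. "With high probability" means with probability at least $1-p_0$. A fixed number of such events can be intersected by decreasing $p_0$.

**Lemma 2.1.** *Let $\psi(y)=\min\{y^2,y^{-1}\}$. With high probability,*

$$\|e\|\le C\varepsilon,\qquad \sum_{j\le n}\psi(\sigma_j/\sigma_*)\,e_j^2\le C\kappa\delta^2. \tag{2.4}$$

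*For fixed $a\in(0,1)$, with high probability,*

$$\sum_{\sigma_j\in I}b_j^2\ge c\,\kappa\delta^2 \tag{2.5}$$

*for every interval $I\subset[a\sigma_*,\sigma_*/a]$ that contains a singular value in case (G), or has length at least $a\sigma_*$ in case (P).*

*Proof.* Both decay laws give $\sum_j\psi(\sigma_j/\sigma_*)\le C\kappa$, so (2.4) follows from Markov's inequality.

In case (G), (2.5) involves boundedly many $b_j$, and each has density at most $1/\delta$. In case (P), $I$ contains one of boundedly many grid intervals of length $a\sigma_*/2$. Each of these contains at least $c\kappa$ singular values. By the law of large numbers and (2.3), with high probability $e_j$ has the sign of $u_j^TAx_{ex}$ for at least a quarter of them. For those indices, $|b_j|\ge\sigma_j^{1+\beta}\ge c\delta$. ∎

We write LSQR in symmetric form. Let

$$\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}b\\0\end{pmatrix},\qquad \mathbf x=\begin{pmatrix}0\\x_k\end{pmatrix}.$$

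Let $\mathcal P_k$ denote the real even polynomials of degree at most $2k$, and set

$$\mathcal V=\{\varphi(\mathcal A)\mathbf b:\ \varphi\text{ odd},\ \deg\varphi\le2k-1\}=\{0\}\oplus\mathcal K_k(A^TA,A^Tb).$$

The iterate $\mathbf x\in\mathcal V$ minimizes the norm of the residual $\mathbf r=\mathbf b-\mathcal A\mathbf x$. Hence

$$\mathbf r=R(\mathcal A)\mathbf b,\qquad R\in\mathcal P_k,\qquad R(0)=1,\qquad \mathcal A\mathbf r\perp\mathcal V. \tag{2.6}$$

The zeros of $R$ are real, because their squares are the Ritz values of $A^TA$.

### 2.2 Finite precision computing

As in [12, Theorem 3.2], the bidiagonalization is performed with full reorthogonalization and roundoff unit $\mathbf u$, and the projected problem is solved exactly. By the backward error analysis of Li, Tan and Zhao [13], in the form of [12, Theorem 3.1], the computed iterate satisfies

$$\|\hat x_k-\tilde x_k\|\le\bar{\mathbf u}\|\tilde x_k\|,\qquad \|E\|\le\bar{\mathbf u}\|A\|,\qquad \|d\|\le\bar{\mathbf u}\|b\|. \tag{2.7}$$

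Here $\tilde x_k$ is the exact $k$-th LSQR iterate for $(A+E,b+d)$, and $\bar{\mathbf u}$ is $\mathbf u$ times a moderately growing factor in the dimensions and the number of steps.

That factor is treated as a constant in (1.2). We keep it inside $\bar{\mathbf u}$. Our only assumption on the arithmetic is (2.7), and the pair $(E,d)$ may depend arbitrarily on $e$ and $k$.

## 3 Forward error of the computed iterates

The sensitivity of the $k$-th iterate is governed by

$$\Delta_k=\sigma_k\quad\text{in case (G)},\qquad \Delta_k=\sigma_k/k\quad\text{in case (P)}.$$

The first $O(k)$ singular values are separated on this scale and can be treated one at a time. Near the others, we control polynomials of degree $2k$ without using gaps. A similar division of the spectrum underlies the analysis of conjugate gradients by Beckermann and Kuijlaars [1].

### 3.1 A local inequality for polynomials

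Write $\langle t\rangle=(1+t^2)^{1/2}$ and fix an even integer $N\ge\beta+2$. The first lemma is a local, weighted relative of Rakhmanov's bounds for polynomials on equally spaced points [18].

**Lemma 3.1.** *There are $\ell\in(0,1/2]$ and $C$, depending only on $N$, with the following property. For every $k\ge1$, every real polynomial $\Phi$ of degree at most $2k$ and every $\lambda\in[-k,k]$, some interval $I\subset[-2k,2k]$ of length $\ell$ satisfies*

$$\langle t-\lambda\rangle^N\max_{-1\le y\le1}|\Phi(\lambda+\mathrm iy)|\le C|\Phi(t)|\qquad(t\in I).$$

*Proof.* Assume $\Phi\ne0$. Put $X=8(z-\lambda)/k$ and

$$F(z)=\Phi(z)\,(\sin X/X)^{4k}.$$

This function is entire, of exponential type $32$, and bounded on $\mathbb R$. Let $I_0$ be the real interval on which $|X|\le1$. For real $z\notin I_0$, Chebyshev's growth bound gives $|\Phi(z)|\le|2X|^{2k}\max_{I_0}|\Phi|$. Since $2/\sin^21<3$, we get

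$$|F(z)|\le(3/|X|)^{2k}\max_{I_0}|F|.$$

Thus $W=\max_{t\in\mathbb R}|F(t)|\langle t-\lambda\rangle^{-N}$ is attained at a point $t_0$ with $|t_0-\lambda|<k/2$.

The Phragmén–Lindelöf principle gives

$$|F(z)|\le W\,|z-\lambda+\mathrm i|^N\exp(32\operatorname{Im}z)\qquad(\operatorname{Im}z\ge0),$$

and the reflected bound holds in the lower half-plane. In particular, $|F(z)|\le C|F(t_0)|$ for $|z-t_0|\le1$. By Cauchy's estimate, $|F|\ge|F(t_0)|/2$ on $I=[t_0,t_0+\ell]$ for some $\ell$ depending only on $N$. Therefore

$$|\Phi(t)|\ge|F(t)|\ge cW\langle t-\lambda\rangle^N\qquad(t\in I).$$

Finally, $\sin X/X\ge1$ for imaginary $X$, so $|\Phi(\lambda+\mathrm iy)|\le|F(\lambda+\mathrm iy)|\le CW$. ∎

### 3.2 Properties of the perturbed problems

Fix $T\ge1$ and consider any $k\ge1$ with $\Delta_k\ge\sigma_*/T$. Define

$$(J,\Sigma)=\begin{cases}(k+1,\,1)&\text{in case (G)},\\(Lk,\,k)&\text{in case (P)},\end{cases}\qquad \Delta=\frac{\sigma_J+\sigma_{J+1}}{2\Sigma}\asymp\Delta_k .$$

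The integer $L$ is chosen as follows. In case (P), the gaps between singular values that meet $[0,2k\Delta]$ have length at most $C_\alpha\Delta/L$. We take $L=L(\alpha,\ell)$ so large that $2k\Delta<1$ and these gaps are shorter than $\ell\Delta/8$. Condition (2.3) ensures $\sigma_n<\ell\Delta/4$.

Until the end of the proof of Theorem 3.1, we divide $A$ and $E$ by $\Delta$, and we divide $b,e,d$ by $\Delta^{1+\gamma}$. Solutions are then divided by $\Delta^\gamma$. Set

$$Z=\Delta^{-\gamma}(1+\varepsilon/\Delta)\ge1,\qquad \xi=\bar{\mathbf u}/\Delta,\qquad \eta=\xi Z .$$

In these units, (2.2), (2.4) and (2.7) give

$$\|E\|\le\xi,\qquad \|d\|\le C\eta,\qquad \eta\le C\bar{\mathbf u}/\mathbf u_*,\qquad \|x_{ex}\|+\|e\|+\log(2+\|A\|)\le CZ. \tag{3.1}$$

For $s\in[0,1]$, let $\mathcal A,\mathbf b,\mathcal V,\mathbf x,\mathbf r,R$ refer to the problem $(A+sE,b+sd)$. Its singular values are $\lambda_1\ge\lambda_2\ge\cdots$. We call $\pm\lambda_1,\dots,\pm\lambda_J$ the *outer eigenvalues* of $\mathcal A$.

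Let $\mu$ be the spectral measure of $\mathcal A$ at $\mathbf b$, which is symmetric about zero. Put

$$d\nu=\frac{t^2}{1+t^2}\,d\mu,\qquad \|\Phi\|_\nu^2=\int\Phi^2d\nu,\qquad G(\zeta)=(\zeta-\mathcal A)^{-1},\qquad g(\zeta)=G(\zeta)\mathbf b .$$

The local size of the data is described by

$$M(t)=\max\{\langle t\rangle^{\gamma+1/2},\ \Delta^{\theta/2}\langle t\rangle^{1+\beta}\}.$$

This function increases with $|t|$ and satisfies

$$M(0)=1,\qquad M(2t)\le CM(t),\qquad M(\lambda)\le C\langle t-\lambda\rangle^{N-1}M(t). \tag{3.2}$$

Since $\Delta^\theta\Sigma^{1+\theta}\asymp1$, it is comparable to the first term of the maximum for $|t|\le2\Sigma$, and to the second for $|t|\ge\Sigma$.

**Lemma 3.2.** *With high probability, the following hold simultaneously for all such $k$, all perturbations with $\eta\le c$, and all $s\in[0,1]$.*

*(a) The outer eigenvalues are simple and are exactly the eigenvalues outside $[-\Sigma,\Sigma]$. Each is at distance at least $c$ from the rest of the spectrum. The points $\pm\Sigma$ are at distance at least $c$ from the spectrum.*

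*(b) For all real $\lambda$,*

$$\|g(\lambda+\mathrm i)\|\le C(M(\lambda)+Z),\qquad \int\langle t-\lambda\rangle^{-2N}d\nu(t)\le CM(\lambda)^2 .$$

*(c) Every outer eigenvalue $\lambda$ has $\nu(\{\lambda\})\ge cM(\lambda)^2$. In case (P), every interval $I\subset[-2k,2k]$ of length $\ell$ has $\nu(I)\ge c\max_IM^2$.*

*Proof.* Part (a) follows from the decay law and Weyl's inequality, since $\xi\le\eta$.

*The unperturbed problem.* The scaled coefficients of $Ax_{ex}$ have squares $\Delta^\theta\lambda_j^{2+2\beta}$. For $\lambda\ge2$, the interval $[\lambda-1,\lambda+1]$ contains at most $C(1+\Delta^{-\theta}\lambda^{-1-\theta})$ singular values. The squares with $\lambda_j\le3$ have bounded sum. Hence the $\mu$-mass of the exact data in $[\lambda-1,\lambda+1]$ is at most $CM(\lambda)^2$ for every $\lambda$.

Let $\omega=\sigma_*/\Delta\le C$. Since $\psi(t/\omega)\ge c\,\omega\psi(t)$, (2.4) gives $\sum_j\psi(\lambda_j)e_j^2\le C\omega^{1+2\gamma}$ in the present units. The $\nu$-mass of the noise in $[\lambda-1,\lambda+1]$ is therefore at most

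$$C\omega^{1+2\gamma}\langle\lambda\rangle\le C(\omega/\langle\lambda\rangle)^{2\gamma}M(\lambda)^2. \tag{3.3}$$

Summing over unit intervals and using (3.2) proves the second bound of (b) at $s=0$.

For the first bound, the noise contributes at most $\|e\|\le CZ$. The exact data contribute at most $CM(\lambda)$ from $|t|\le2|\lambda|+1$, and at most $C\|x_{ex}\|\le CZ$ from the remaining $t$.

We next show that, at $s=0$,

$$\mu(I')\ge cM(\lambda)^2 \tag{3.4}$$

for two kinds of interval $I'$ with centre $\lambda$:

- an interval of small fixed length centred at a positive outer eigenvalue;
- in case (P), an interval of length $\ell/8$ in $[\ell/4,2k]$.

For the exact data, the first kind is immediate. An interval of the second kind contains at least one singular value, and their number differs by at most one from the variation of $(t\Delta)^{-\theta}$ over the interval. There are thus at least $c\Delta^{-\theta}\lambda^{-1-\theta}$ of them, which gives mass at least $c\lambda^{1+2\gamma}\ge cM(\lambda)^2$.

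By (3.3), adding the noise preserves (3.4) when $\langle\lambda\rangle\ge Y\omega$, for a large constant $Y$. Otherwise $\Delta\asymp\sigma_*$ and $\lambda\asymp1$, and (3.4) follows from (2.5) with a suitable fixed $a$. In case (P), the latter alternative cannot occur for an outer eigenvalue. Indeed, $\lambda\ge k$, while $\Delta\asymp\sigma_*$ and (2.3) force $k$ to be large.

*The perturbed problems.* By the resolvent identity, $g(\lambda+\mathrm i)$ differs from its value at $s=0$ by at most

$$C\xi(M(\lambda)+Z)+\|d\|\le C\eta M(\lambda).$$

The integral in (b) equals

$$\|(1-\mathrm iG(\mathrm i))\,G(\lambda+\mathrm i)^{N-1}g(\lambda+\mathrm i)\|^2 .$$

Each of the $N$ matrix factors is a contraction and changes by at most $\xi$. This proves (b).

For (c) we use the argument of Davis and Kahan [6]. Give objects at $s=0$ the subscript $0$. Let $I'$ be as in (3.4), with half-length $\ell'$, and let $I''$ be its concentric double. Let $\Pi_0$ be the spectral projector of $\mathcal A_0$ for $I'$, and let $\Pi$ be that of $\mathcal A$ for $\mathbb R\setminus I''$.

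The matrix $X=\Pi_0(\mathcal A-\lambda)\Pi$ satisfies

$$\|X\|\le\ell'\|\Pi_0\Pi\|+\xi\le\tfrac12\|X\|+\xi.$$

Hence $\|\Pi_0\Pi\mathbf b\|\le C\xi\|g(\lambda+\mathrm i)\|\le C\eta M(\lambda)$, and

$$\mu_0(I')^{1/2}\le\mu(I'')^{1/2}+\|\Pi_0\Pi\mathbf b\|+\|d\|\le\mu(I'')^{1/2}+C\eta M(\lambda).$$

For small $\eta$ we obtain $\mu(I'')\ge cM(\lambda)^2$.

For the first kind of interval, $I''$ contains only the perturbed outer eigenvalue. For the second kind, every $I$ in (c) contains, possibly after reflection, such an $I''$ at distance at least $\ell/4$ from zero. In both situations $\nu\asymp\mu$ on $I''$. ∎

The next three lemmas hold on the event of Lemma 3.2, with $\eta\le c$. The polynomial $R_0$ below is the classical device for bounding conjugate gradient iteration counts; see [8, 9, 15].

**Lemma 3.3.** *(a) For $\Phi\in\mathcal P_k$ and real $\lambda,y$ with $|\lambda|\le\Sigma$ and $|y|\le1$,*

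$$M(\lambda)^2|\Phi(\lambda+\mathrm iy)|^2\le C\int\frac{\Phi(t)^2}{\langle t-\lambda\rangle^2}\,d\nu(t).$$

*(b) Some $R_0\in\mathcal P_k$ satisfies $R_0(0)=1$ and $|R_0(t)|\le\min\{1,(C/|t|)^N\}$ on the spectrum. This constant depends only on the decay law and $\beta$.*

*(c) For each outer eigenvalue $\lambda$, some $\Xi\in\mathcal P_k$ satisfies $\Xi(\lambda)=1$, $|\Xi'(\lambda)|\le C$ and $|\Xi|\le C$ on the spectrum, and vanishes at all eigenvalues $t$ with $|t|>C|\lambda|$.*

*Proof.* **Case (P).** For (a), square the inequality of Lemma 3.1, divide by $\langle t-\lambda\rangle^2$ and integrate over $I$. Then apply Lemma 3.2(c) and (3.2).

For (b), put $l=\lfloor k/2\rfloor$ and $q=2\lfloor k/(2N)\rfloor+1$. With $T_q$ the Chebyshev polynomial, take

$$R_0(t)=\prod_{i\le l}\Big(1-\frac{t^2}{\lambda_i^2}\Big)\Big(\frac{T_q(t/\lambda_{l+1})}{q\,t/\lambda_{l+1}}\Big)^N .$$

Its degree is at most $2k$. The claim follows from $\lambda_{l+1}/q\le C$ and $|T_q(t)|\le\min\{1,q|t|\}$ on $[-1,1]$.

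For (c), let $|\lambda|=\lambda_j$ and $l=\lfloor j/L'\rfloor$. Choose the constant $L'\ge2L$ so that $\lambda_l\ge2\lambda_j$ whenever $l\ge1$. Take

$$\Xi(t)=\prod_{i\le l}\Big(1-\frac{(t^2-\lambda^2)^2}{(\lambda_i^2-\lambda^2)^2}\Big).$$

Its degree is $4l\le2k$, and $\Xi'(\lambda)=0$. It vanishes at $\pm\lambda_1,\dots,\pm\lambda_l$ and takes values in $[0,1]$ for $|t|\le\lambda_{l+1}$. Also $\lambda_{l+1}\le C\lambda_j$.

**Case (G).** For some constant $\rho'>1$, we have $\lambda_j/\lambda_{j+1}\ge\rho'$ for all $j\le k+1$. The Lagrange polynomials

$$\prod_{i\le k+1,\ i\ne j}\frac{1-\zeta^2/\lambda_i^2}{1-\lambda_j^2/\lambda_i^2}$$

are uniformly bounded for $|\zeta|\le2$. Indeed, $\sum_{i\le k+1}\lambda_i^{-2}\le C$, and the $i$-th denominator has modulus at least $1-(\rho')^{-2|i-j|}$. Consequently,

$$|\Phi(\zeta)|^2\le C\Big(\sum_{j\le k+1}|\Phi(\lambda_j)|\Big)^2\le C\sum_{j\le k+1}\lambda_j^{2\beta}\Phi(\lambda_j)^2\le C\int\Phi^2\langle t\rangle^{-2}d\nu .$$

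This proves (a), since $\Sigma=1$. For (b) and (c), take

$$R_0(t)=\prod_{i\le k}(1-t^2/\lambda_i^2),\qquad \Xi(t)=\prod_{i<j}\frac{1-t^2/\lambda_i^2}{1-\lambda_j^2/\lambda_i^2}.$$

The same geometric bounds give the stated properties. ∎

**Lemma 3.4.** *For $\Phi\in\mathcal P_k$ and $|t|\le1$,*

$$|\Phi(t)|\le C\|\Phi\|_\nu,\qquad|\Phi(t)-\Phi(0)|\le Ct^2\|\Phi\|_\nu. \tag{3.5}$$

*Moreover,*

$$\|\mathbf v\|\le C\|\mathcal A\mathbf v\|\quad(\mathbf v\in\mathcal V),\qquad \|R\|_\nu\le C,\qquad \|\mathbf x\|+\|\mathbf r\|\le CZ. \tag{3.6}$$

*Proof.* Lemma 3.3(a) bounds $\Phi$ on the unit disc. Since $\Phi$ is even, the Schwarz lemma gives (3.5).

Let $\mathbf v=\varphi(\mathcal A)\mathbf b$ and $\Phi(t)=t\varphi(t)$. Then $\Phi(0)=0$ and $\|\Phi\|_\nu\le\|\mathcal A\mathbf v\|$. By (3.5) and Lemma 3.2(b),

$$\|\mathbf v\|^2\le C\|\Phi\|_\nu^2\int_{[-1,1]}t^2d\mu+\|\mathcal A\mathbf v\|^2\le C\|\mathcal A\mathbf v\|^2 .$$

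Lemmas 3.2(b) and 3.3(b) give $\|R_0\|_\nu\le C$. Write $R_0(\mathcal A)\mathbf b=\mathbf r+\mathcal A\mathbf v$ with $\mathbf v\in\mathcal V$. By (2.6),

$$\|\mathcal A\mathbf v\|^2=\mathbf v^T\mathcal AR_0(\mathcal A)\mathbf b\le\|\langle\mathcal A\rangle\mathbf v\|\,\|R_0\|_\nu\le C\|\mathcal A\mathbf v\|.$$

Thus $\|R\|_\nu\le\|R_0\|_\nu+\|\mathcal A\mathbf v\|\le C$.

Finally, split $\|\mathbf r\|^2=\int R^2d\mu$ and $\|\mathbf x\|^2=\int(1-R)^2t^{-2}d\mu$ at $|t|=1$. By (3.5), both are at most $C(\|g(\mathrm i)\|^2+\|R\|_\nu^2)\le CZ^2$. ∎

### 3.3 Sensitivity of the iterates

Let $\mathcal E$ and $\mathbf d$ be the derivatives of $\mathcal A$ and $\mathbf b$ with respect to $s$. The motion of the Krylov subspace is measured by

$$\mathcal B(\mathbf y,\Phi)=\frac1{2\pi\mathrm i}\oint\frac{\Phi(\zeta)}{\zeta}\,\mathbf y^TG(\zeta)\big(\mathcal Eg(\zeta)+\mathbf d\big)\,d\zeta ,$$

where the contour is a large circle. For a fixed polynomial $\varphi$, Cauchy's formula gives

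$$\mathbf y^T\frac{d}{ds}\big[\varphi(\mathcal A)\mathbf b\big]=\mathcal B(\mathbf y,t\varphi). \tag{3.7}$$

Also $\mathcal B(\mathbf y,1)=0$, because the integrand is then $O(|\zeta|^{-2})$.

**Lemma 3.5.** *If $\mathbf y\in\{0\}\oplus\mathbb R^n$ is orthogonal to $\mathcal V$ and $\Phi\in\mathcal P_k$, then*

$$|\mathcal B(\mathbf y,\Phi)|\le C\eta\,\|\langle\mathcal A\rangle^{-1}\mathbf y\|\,\|\Phi\|_\nu .$$

*Proof.* Normalize both norms on the right to one, and define

$$f(\lambda)^2=\int\frac{\Phi(t)^2}{\langle t-\lambda\rangle^2}\,d\nu(t),\qquad h(\lambda)=\frac{\|G(\lambda+\mathrm i)\mathbf y\|}{\langle\lambda\rangle}.$$

We have $\int_{\mathbb R}f^2=\pi$. The identity $\int\langle\lambda\rangle^{-2}\langle\lambda-t\rangle^{-2}d\lambda=2\pi/(4+t^2)$ gives $\int_{\mathbb R}h^2\le2\pi$. Both functions vary by a bounded factor on unit intervals. Their squares therefore have bounded sums over any $c$-separated set.

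Deform the circle to the rectangle with corners $\pm\Sigma\pm\mathrm i$, collecting the residues at the outer eigenvalues.

*The rectangle.* Let $\lambda=\operatorname{Re}\zeta$. On the rectangle, $|\zeta|\asymp\langle\lambda\rangle$, and Lemma 3.2(a) gives $\|G(\zeta)\mathbf v\|\le C\|G(\lambda+\mathrm i)\mathbf v\|$ for every $\mathbf v$. In particular, $\|\mathcal Eg(\zeta)+\mathbf d\|\le C\eta M(\lambda)$. By Lemma 3.3(a), the integrand is at most $C\eta f(\lambda)h(\lambda)$. The Cauchy–Schwarz inequality bounds the integral by $C\eta$.

*The residues.* Let $\lambda$ be an outer eigenvalue with unit eigenvector $\mathbf w$. Put

$$y_\lambda=\mathbf w^T\mathbf y,\qquad b_\lambda=\mathbf w^T\mathbf b,\qquad G_\lambda=(\lambda-\mathcal A)^\dagger.$$

The residue at $\lambda$ is

$$\Big(\frac{\Phi'(\lambda)}{\lambda}-\frac{\Phi(\lambda)}{\lambda^2}\Big)y_\lambda b_\lambda\,\mathbf w^T\mathcal E\mathbf w+\frac{\Phi(\lambda)}{\lambda}\Big[y_\lambda\mathbf w^T(\mathcal EG_\lambda\mathbf b+\mathbf d)+b_\lambda\mathbf y^TG_\lambda\mathcal E\mathbf w\Big].$$

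Lemma 3.2 gives

$$|b_\lambda|\asymp M(\lambda),\quad |\Phi(\lambda)|M(\lambda)\le Cf(\lambda),\quad |y_\lambda|+\|G_\lambda\mathbf y\|\le C|\lambda|h(\lambda),\quad \|G_\lambda\mathbf b\|\le C(M(\lambda)+Z).$$

Every term not containing $\Phi'(\lambda)$ is therefore at most $C\eta f(\lambda)h(\lambda)$. Summed over $\lambda$, these terms contribute at most $C\eta$.

*The derivative term.* The value $\Phi'(\lambda)$ can be very large, and here we use the orthogonality of $\mathbf y$. Take $\Xi$ from Lemma 3.3(c) and put $\Theta=\Phi-\Phi(\lambda)\Xi$. Replacing $\Phi'(\lambda)$ by $\Theta'(\lambda)$ costs another term of size $C\eta f(\lambda)h(\lambda)$.

The vector $\mathbf y$ is orthogonal to $\varphi(\mathcal A)\mathbf b$ for every $\varphi$ of degree at most $2k$. For the odd part this is the hypothesis, and for the even part it follows from the block structure. Choosing the polynomial $\varphi(t)=\Theta(t)/(t-\lambda)$ yields

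$$\Theta'(\lambda)\,y_\lambda b_\lambda=\mathbf y^TG_\lambda\Theta(\mathcal A)\mathbf b. \tag{3.8}$$

For integers $l$, let $\Pi_l$ be the spectral projector of $\mathcal A$ for $[l-\frac12,l+\frac12)$. Then

$$\|\Pi_l\mathbf y\|\le C\langle l\rangle h(l),\qquad \|\Pi_lG_\lambda\|\le C/\langle l-\lambda\rangle.$$

For $l\ne0$, we have $\mu\asymp\nu$ on this interval, so

$$\|\Pi_l\Theta(\mathcal A)\mathbf b\|\le Cf(l)+Cf(\lambda)\mathbf 1_{\{|l|\le C|\lambda|\}}.$$

For $l=0$, the same norm is at most $C\|g(\mathrm i)\|\le CZ$, by (3.5). Thus (3.8) gives

$$\frac{|\Theta'(\lambda)y_\lambda b_\lambda|}{|\lambda|}\le C\Bigg[\frac Z{\lambda^2}+\sum_l\frac{\langle l\rangle f(l)h(l)}{|\lambda|\langle l-\lambda\rangle}+f(\lambda)\sum_l\frac{h(l)}{\langle l-\lambda\rangle}\Bigg],$$

where the sums run over $|l|\le\|\mathcal A\|+1$.

Now sum over the outer eigenvalues, which are $c$-separated. The first term gives $CZ$. The matrix $(1/\langle l-\lambda\rangle)_{l,\lambda}$ has row and column sums at most $C\log(2+\|\mathcal A\|)$. This bounds the second term, using $\langle l\rangle\le|\lambda|+\langle l-\lambda\rangle$, and the third, by the Schur test.

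By (3.1), the total is at most $CZ$. Multiplication by $|\mathbf w^T\mathcal E\mathbf w|\le\xi$ gives $C\eta$. ∎

**Theorem 3.1.** *Assume (2.1), (2.3), (2.7), and either (G) or (P). Fix $T\ge1$. With high probability, whenever $\bar{\mathbf u}\le c\,\mathbf u_*$ and $\Delta_k\ge\sigma_*/T$, the iterates in the original units satisfy*

$$\|\hat x_k-x_k\|\le C\,\bar{\mathbf u}\Big(\frac1{\Delta_k}+\frac{\varepsilon}{\Delta_k^2}\Big). \tag{3.9}$$

*Proof.* By Lemma 3.3(a), $\|\cdot\|_\nu$ is a norm on $\mathcal P_k$ for every $s$. The normal equations for the coefficients of $R$ are therefore nonsingular, and $R$ and $\mathbf x$ depend smoothly on $s$. A dot denotes the derivative in $s$.

Fix $s$ and a unit vector $\mathbf z\in\{0\}\oplus\mathbb R^n$. Choose $\mathbf v=\varphi(\mathcal A)\mathbf b\in\mathcal V$ so that

$$\mathbf y=\mathbf z-\mathcal A^2\mathbf v\perp\mathcal V.$$

Then $\|\mathcal A\mathbf v\|^2=\mathbf v^T\mathbf z$. By (3.6), the quantities $\|\mathbf v\|$, $\|\mathcal A\mathbf v\|$, $\|t\varphi\|_\nu$ and $\|\langle\mathcal A\rangle^{-1}\mathbf y\|$ are all at most $C$.

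The vector $\mathbf x$ is given by the polynomial $(1-R(t))/t$. Differentiating its coefficients contributes a vector in $\mathcal V$, so (3.7) gives

$$\mathbf y^T\dot{\mathbf x}=-\mathcal B(\mathbf y,R).$$

Next differentiate the relation $(\varphi(\mathcal A)\mathbf b)^T\mathcal A\mathbf r=0$, keeping $\varphi$ fixed:

$$\mathbf v^T\mathcal A^2\dot{\mathbf x}=\mathcal B(\mathcal A\mathbf r,t\varphi)+\mathbf v^T\mathcal E\mathbf r+(\mathcal A\mathbf v)^T(\mathbf d-\mathcal E\mathbf x).$$

The two left-hand sides add up to $\mathbf z^T\dot{\mathbf x}$. Since $\|\langle\mathcal A\rangle^{-1}\mathcal A\mathbf r\|=\|R\|_\nu\le C$, Lemma 3.5 bounds both $\mathcal B$ terms by $C\eta$. The remaining terms are at most $C\eta$ by (3.1) and (3.6). Hence $\|\dot{\mathbf x}\|\le C\eta$.

Integrating over $s$ and restoring the original units gives

$$\|\tilde x_k-x_k\|\le C\eta\Delta^\gamma=C\bar{\mathbf u}\,\Delta^{-1}(1+\varepsilon/\Delta).$$

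Finally, (2.7) and (3.6) give $\|\hat x_k-\tilde x_k\|\le C\bar{\mathbf u}(1+\varepsilon/\Delta)$. Since $\Delta\asymp\Delta_k\le1$, (3.9) follows. ∎

## 4 The precision needed for constructing the Krylov subspace

We now use the original units. To apply Theorem 3.1, we need to locate the exact semi-convergence point and determine its error.

**Lemma 4.1.** *There is a constant $T$ such that, with high probability, every minimizer $k_0\ge1$ of $\|x_k-x_{ex}\|$ satisfies*

$$\Delta_{k_0}\ge\sigma_*/T,\qquad c\,\sigma_*^\gamma\le\|x_{k_0}-x_{ex}\|\le C\sigma_*^\gamma .$$

*Proof.* Put $a_j=v_j^Tx_{ex}$ and $y_j=\sigma_j/\sigma_*$. The error components are

$$v_j^T(x_k-x_{ex})=-R(\sigma_j)a_j+(1-R(\sigma_j))\frac{e_j}{\sigma_j}=\frac{e_j-R(\sigma_j)b_j}{\sigma_j}. \tag{4.1}$$

For the indices $k$ considered in Section 3, Lemma 3.4 at $s=0$ gives

$$|1-R(t)|\le Ct^2/\Delta^2\quad(0\le t\le\Delta),\qquad \sum_{\sigma_j>\Delta}R(\sigma_j)^2b_j^2\le C\Delta^{2+2\gamma}. \tag{4.2}$$

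*Upper bound.* Take the largest $k$ with $\Delta_k\ge\sigma_*$, so that $\Delta\asymp\sigma_*$. Use the first form of (4.1) for $\sigma_j\le\Delta$ and the second otherwise. By (4.2) and (2.4),

$$\|x_k-x_{ex}\|^2\le C\Big(\sum_{\sigma_j\le\Delta}\sigma_j^{2\beta}+\sigma_*^{2\gamma}+\sigma_*^{-2}\sum_{j\le n}\psi(y_j)e_j^2\Big)\le C_1\sigma_*^{2\gamma}.$$

*Late iterates.* Let $k_2$ be the largest index with $\Delta_{k_2}\ge\sigma_*/T$. The corresponding polynomial of Lemma 3.3(b) satisfies

$$|R_0(\sigma_j)|\le\min\{1,(C_2/(Ty_j))^N\},$$

with $C_2$ independent of $T$. Assume $T\ge2C_2$.

Let $k\ge k_2$ and $z=x_k-x_{ex}$. The minimum residual property and a componentwise minimization give, respectively,

$$\|e-Az\|^2\le\sum_{j\le m}R_0(\sigma_j)^2b_j^2,\qquad \|e-Az\|^2+\sigma_*^2\|z\|^2\ge\sum_{j\le m}\frac{e_j^2}{1+y_j^2}.$$

We have $|b_j-e_j|=\delta y_j^{1+\beta}$ and $\sum_{y_j\le1}y_j^{2\beta}\le C\kappa$. Together with $|R_0(\sigma_j)|\le\min\{1,y_j^{-N}\}$, the Cauchy–Schwarz inequality and (2.4), these imply

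$$\sum_jR_0(\sigma_j)^2|b_j^2-e_j^2|\le C\kappa\delta^2.$$

The number $(1+y_j^2)^{-1}-R_0(\sigma_j)^2$ is zero for $j>n$ and at least $-\psi(y_j)$ otherwise. It is at least $1/4$ when $2C_2/T\le y_j\le1$. Hence

$$\sigma_*^2\|z\|^2\ge\frac14\sum_{2C_2/T\le y_j\le1}e_j^2-C_3\kappa\delta^2,$$

with $C_3$ independent of $T$.

Taking $T$ large, and then $c$ in (2.3) small, makes the number of terms exceed any given multiple of $\kappa$. With high probability, their sum is at least half its mean. We can therefore fix $T$ so that $\|z\|^2>C_1\sigma_*^{2\gamma}$ for all $k\ge k_2$. Thus $k_0<k_2$.

*Lower bound.* By (4.2) and the reality of the zeros of $R$, there is $c_1>0$ such that $1/2\le R\le1$ on $[0,c_1\sigma_*]$ for every $k\le k_2$. If $y_j\le c_1$ and $a_je_j\le0$, the component (4.1) has modulus at least $|a_j|/2$.

For a small enough constant $c_2$, with high probability at least $\kappa$ indices satisfy both $c_2\le y_j\le c_1$ and $a_je_j\le0$. This follows because the signs are independent and symmetric. The squared error is then at least $c\kappa\sigma_*^{2\beta}=c\sigma_*^{2\gamma}$. ∎

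We can now state the main result.

**Theorem 4.1.** *Assume (2.1), (2.3), and either (G) or (P). Let $k_0$ minimize the error of exact LSQR, and suppose that (2.7) holds for $k\le k_0$. With high probability, whenever*

$$\bar{\mathbf u}\le c\,\mathbf u_*,\qquad \mathbf u_*=\sqrt{\kappa/m}\,\min\{\varepsilon,\sigma_*\},$$

*we have*

$$\max_{k\le k_0}\|\hat x_k-x_k\|\le C\,\frac{\bar{\mathbf u}}{\mathbf u_*}\,\|x_{k_0}-x_{ex}\|.$$

*In particular,*

$$\min_k\|\hat x_k-x_{ex}\|\le\Big(1+C\frac{\bar{\mathbf u}}{\mathbf u_*}\Big)\min_k\|x_k-x_{ex}\| .$$

*Proof.* Apply Theorem 3.1 with the constant $T$ of Lemma 4.1. For $k\le k_0$, (2.2) shows that the right side of (3.9) is at most

$$C\bar{\mathbf u}\,\sigma_*^{-1}(1+\varepsilon/\sigma_*)\le C(\bar{\mathbf u}/\mathbf u_*)\,\sigma_*^\gamma .$$

The lower bound in Lemma 4.1 proves the first claim. The triangle inequality at $k_0$ proves the second. ∎

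Both terms of the minimum in $\mathbf u_*$ are needed.

**Theorem 4.2.** *Assume (2.1), (2.3), and either (G) or (P). Fix $\Lambda>1$. With high probability, there are $E,d$ with $\|E\|\le C\mathbf u_*\|A\|$ and $\|d\|\le C\mathbf u_*\|b\|$ such that the LSQR iterates for $(A+E,b+d)$ satisfy*

$$\min_k\|\tilde x_k-x_{ex}\|\ge\Lambda\min_k\|x_k-x_{ex}\| .$$

*Proof.* Let $q=\rho$ in case (G) and $q=2$ in case (P). For a constant $Y>1$, put

$$\mathcal J=\{j:\ Y\sigma_*\le\sigma_j\le qY\sigma_*\},\qquad P=\sum_{j\in\mathcal J}v_jv_j^T.$$

Then $\|Px_{ex}\|\ge cY^\gamma\sigma_*^\gamma$, with $c$ independent of $Y$ once $\sigma_*$ is small enough. By Lemma 4.1, we can choose $Y$ so that this exceeds $\Lambda$ times the best exact error. It remains to arrange that $P\tilde x_k=0$ for all $k$. Note that (2.4) gives $\sum_{j\in\mathcal J}b_j^2\le C\kappa\delta^2$.

*Case $\varepsilon\le\sigma_*$.* Here $\mathbf u_*=\sqrt\kappa\,\delta$. Take $E=0$ and $d=-\sum_{j\in\mathcal J}b_ju_j$. Since $\|b\|\ge1/2$ with high probability, $d$ has the required size. All the Krylov subspaces lie in $\ker P$.

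*Case $\varepsilon>\sigma_*$.* Here $\mathbf u_*=\sigma_*\sqrt{\kappa/m}$. Let $\Pi=\sum_{m/2<j\le m}u_ju_j^T$. We first check that

$$\|\Pi A\|\le\sqrt2\,\mathbf u_*\le\sigma_*.$$

In case (P), (2.3) gives $2\kappa\le m$, and $\|\Pi A\|\le\sigma_*(2\kappa/m)^\alpha$. In case (G), the inequality $\varepsilon>\sigma_*$ means $\sigma_*>m^{-1/(2\beta)}$. Hence $m$ is large, and $\|\Pi A\|\le\rho^{1-m/2}\le\sigma_*/\sqrt m$. In particular, $\Pi AP=0$ in both cases.

Put $w=PA^Tb$, take $d=0$, and define

$$\tilde A=A+E=(I-\Pi)A-\frac{\Pi b\,w^T}{\|\Pi b\|^2}.$$

With high probability, $\|\Pi b\|\ge c\sqrt m\,\delta$. Since $\|w\|\le C\sigma_*\sqrt\kappa\,\delta$, we get $\|E\|\le C\mathbf u_*$.

Finally, $P\tilde A^Tb=0$, and

$$\tilde A^T\tilde A=A^T(I-\Pi)A+\frac{ww^T}{\|\Pi b\|^2}$$

commutes with $P$. Again all the Krylov subspaces lie in $\ker P$. ∎

Theorem 4.2 shows that no analysis based only on (2.7) can improve the order of $\mathbf u_*$. It does not assert that a particular machine produces these perturbations.

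To compare with (1.2), note that the gap factor there is $\varrho\asymp1/\kappa$ under both decay laws. The bound in (1.2) is thus of order $\delta\sigma_*/\kappa$, while

$$\mathbf u_*=\frac{\sqrt\kappa\,\delta\sigma_*}{\max\{\varepsilon,\sigma_*\}}.$$

This gives the factor stated in the introduction. For a severely ill-posed problem with $\varepsilon\le\sigma_*$, the exponent of $m^{-1/2}\varepsilon$ drops from $(2+\beta)/(1+\beta)$ to $1$.

For example, take case (G) with $m=2000$, $\beta=1$ and $\varrho=1$. At $\varepsilon=10^{-5}$, the bound in (1.2) is about $10^{-10}$, whereas $\mathbf u_*\approx2\times10^{-7}$. At $\varepsilon=10^{-7}$, we have $\mathbf u_*\approx2\times10^{-9}$. The single precision roundoff unit, about $6\times10^{-8}$, lies between these two thresholds. This is consistent with the experiments on the *gravity* problem in [12], where single precision succeeds at the first noise level and fails at the second. The comparison is only indicative, since it ignores constants and idealizes the test problem.

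## 5 Conclusion

For the model of Section 2, reorthogonalized LSQR reproduces its exact iterates, index by index up to semi-convergence, with an error proportional to the backward error. With high probability, the best reconstruction error grows by at most a factor $1+O(\bar{\mathbf u}/\mathbf u_*)$ when $\bar{\mathbf u}/\mathbf u_*$ is small. The threshold $\mathbf u_*$ has the best possible order for normwise backward errors.

The proof uses simple singular values, so it does not cover the variant with multiple singular values in [12, Remark 3.1]. It also does not treat LSQR without reorthogonalization, and its constants have not been optimized.
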